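# The Sharp Variation Exponent of Regularized Variational Inclusions and of the Regularized Tseng Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a solvable monotone inclusion in a real Hilbert space, regularized by a possibly nonlinear, $\gamma$-strongly monotone and $L$-Lipschitz continuous operator. We prove that its solution net has finite $p$-variation for $p=\pi/\arcsin(\gamma/L)$. This variation is at most $3p$ times the distance from the zero of the regularizer to the solution set. The iterates of the regularized Tseng method for a single inclusion also have finite $p$-variation when the regularization parameters are $(n+1)^{-\nu}$ with $0<\nu<2/3$. An infinite-dimensional linear least squares problem shows that, for every ratio $\gamma/L$, the exponent cannot be lowered for either the net or the iterates. As applications, we obtain the optimal exponents in a fluctuation bound for implicit viscosity approximations and in a quasi-orthogonality estimate for nonlinear Galerkin methods.

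**Keywords:** Hilbert space; inclusion problem; $p$-variation; regularization; Tseng algorithm

**MSC:** 47H05; 47H09; 47J25; 65J15

## 1. Introduction

Regularization is a standard way of selecting one solution of a monotone problem and approximating it in norm [1,2]. Let $\mathcal H$ be a real Hilbert space, let $S:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $T:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We consider the variational inclusion problem

$$\text{find } u\in\mathcal H \text{ such that } 0\in(T+S)u, \tag{1}$$

and assume throughout that its solution set $\Omega$ is nonempty. Let $\mathcal F:\mathcal H\to\mathcal H$ be $\gamma$-strongly monotone and $L$-Lipschitz continuous, where $0<\gamma\le L$. For each $\tau>0$, the inclusion

$$0\in(T+S)u+\tau\mathcal Fu \tag{2}$$

has a unique solution $u_\tau$. Taiwo and Reich [3], following Hieu et al. [4], combined (2) with Tseng's splitting method [5]. They proved strong convergence by showing that the iterates track the net $\{u_\tau\}$. Their quantitative tool is the estimate

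$$\|u_\tau-u_\sigma\|\le M\frac{|\tau-\sigma|}{\tau},\qquad \tau,\sigma\in(0,1), \tag{3}$$

and they proposed the study of convergence rates as a topic for further research.

No rate of norm convergence can be uniform over all problems: for $S=0$, $Tu=\beta(u-1)$, and $\mathcal Fu=u$ on $\mathbb R$, we have $u_\tau=\beta/(\beta+\tau)$, and $\beta>0$ may be arbitrarily small. One can estimate residuals instead; see, for example, [6]. One can also ask *how many times* the net moves by a given distance $\varepsilon$. Estimate (3) gives no such bound, because it permits a move of fixed size whenever $\tau$ is halved.

For $\mathcal Fu=u-\bar u$, the answer is classical. The Pythagorean argument of Halpern [7] bounds the sum of the squared increments of the net, so there are $O(\varepsilon^{-2})$ moves. Kohlenbach [8] derived a rate of metastability from it. This argument needs a potential for $\mathcal F$. For general strongly monotone regularizers and viscosity terms, rates of metastability were obtained by Körnlein [9] and by Kohlenbach and Pinto [10]. Such rates do not, in general, bound the number of fluctuations [11].

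There are also related linear results. Gurarii and Gurarii [12] and James [13] showed that normalized bases of Hilbert space satisfy a lower $\ell_r$ estimate for some finite $r$. Feischl [14] proved that the sum of $m$ squared Galerkin increments of a uniformly inf-sup stable linear problem is $O(m^{1-\delta})$ for some $\delta>0$. We are not aware of published work that gives the optimal exponent for (2).

In this paper, we show that this exponent is

$$p=\frac{\pi}{\arcsin(\gamma/L)}. \tag{4}$$

For instance, the ratios $L/\gamma=1,\sqrt2,2$ give $p=2,4,6$, respectively. If $\bar u$ denotes the zero of $\mathcal F$, then every monotone sequence $\{\sigma_k\}$ of positive numbers satisfies

$$\Big(\sum_k\|u_{\sigma_{k+1}}-u_{\sigma_k}\|^p\Big)^{1/p}\le 3p\operatorname{dist}(\bar u,\Omega).$$

Conversely, every positive sequence in the open unit ball of $\ell_p$ is dominated by successive increments of some net in an infinite-dimensional space, with $\operatorname{dist}(\bar u,\Omega)\le1$. The same lower bound holds for the iterates of the regularized Tseng method, whichever admissible parameters are used.

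Section 2 recalls the algorithm and the facts that we need about it. The upper bounds are proved in Section 3 and applied in Section 4. Section 5 contains the example that establishes their sharpness, and Section 6 concludes the paper.

## 2. Preliminaries

The assumptions on $\mathcal F$ mean that

$$\langle\mathcal Fu-\mathcal Fv,u-v\rangle\ge\gamma\|u-v\|^2,\qquad \|\mathcal Fu-\mathcal Fv\|\le L\|u-v\|\qquad\forall u,v\in\mathcal H.$$

Expanding the square shows that

$$I-\gamma L^{-2}\mathcal F\ \text{ is $q$-Lipschitz continuous, where } q=\sqrt{1-\gamma^2/L^2}. \tag{5}$$

In particular, $\mathcal F$ has a unique zero $\bar u$, and the exponent (4) equals $\pi/\arccos q$. We denote by $x^*$ the unique point of $\Omega$ such that $\langle\mathcal Fx^*,u-x^*\rangle\ge0$ for all $u\in\Omega$. Complex inner products are written $(\cdot,\cdot)$ and are linear in the first argument.

**Definition 1.** Let $z=\{z_t\}$ be a family in $\mathcal H$ indexed by a subset of $\mathbb R$. For $r\ge1$, its *$r$-variation* is

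$$V_r(z):=\sup_{m,\ t_0<\dots<t_m}\Big(\sum_{k=0}^{m-1}\|z_{t_{k+1}}-z_{t_k}\|^r\Big)^{1/r}.$$

Its *number of $\varepsilon$-fluctuations* $N_\varepsilon(z)$ is the supremum of all $m$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m$ with $\|z_{t_k}-z_{s_k}\|\ge\varepsilon$ for each $k$.

The functional $V_r$ satisfies the triangle inequality, and

$$N_\varepsilon(z)\le (V_r(z)/\varepsilon)^r. \tag{6}$$

We now recall the method of [3] for a single inclusion.

**Assumption 1.**

(A1) $\tau_n\in(0,1)$, $\tau_n\to0$, and $\sum_n\tau_n=\infty$;

(A2) $|\tau_{n+1}-\tau_n|/\tau_n^2\to0$;

(A3) $\{\mu_n\}$ and $\{\rho_n\}$ are nonnegative and summable.

---

**Algorithm 1: Regularized Tseng Method [3]**

**Initialization:** Choose $x_1\in\mathcal H$, $\mu\in(0,1)$, and $\lambda_1>0$.

**Step 1:** $y_n=(I+\lambda_nS)^{-1}(x_n-\lambda_nTx_n-\lambda_n\tau_n\mathcal Fx_n)$.

**Step 2:** $x_{n+1}=y_n-\lambda_n(Ty_n-Tx_n)$.

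**Step 3:** With the quotient read as $+\infty$ when $Ty_n=Tx_n$, set

$$\lambda_{n+1}=\min\Big\{\lambda_n+\rho_n,\ \frac{(\mu+\mu_n)\|y_n-x_n\|}{\|Ty_n-Tx_n\|}\Big\}.$$

---

**Lemma 1** ([3], Proposition 1, Lemmas 5 and 6, and Theorem 1, for a single inclusion). *Estimate (3) holds for some $M>0$, and $u_\tau\to x^*$ as $\tau\to0^+$. Under Assumption 1, we have $x_n\to x^*$, the sequence $\{\lambda_n\}$ has a positive limit, and, for all sufficiently large $n$,*

$$\|x_{n+1}-u_{\tau_n}\|^2\le(1-\gamma\lambda_n\tau_n)\|x_n-u_{\tau_n}\|^2-(1-\mu)\|y_n-x_n\|^2. \tag{7}$$

**Remark 1.** Problem (1) includes the modified inclusion problem of [3], in which $T$ is a convex combination of operators. We do not treat common solutions of several inclusions, because their regularizations need not have a common solution. An example on $\mathbb R$ is given by $S=0$, $T_1u=u$, $T_2u=2u$, and $\mathcal Fu=u-1$.

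## 3. Variation of the Solution Net and of the Iterates

We first prove an inequality in complex Hilbert space. The integral in its proof comes from Balakrishnan's formula [15] for a fractional power, applied to a weighted difference operator. Rotating the contour is suggested by Kato's theorem [16] that fractional powers of accretive operators are sectorial. To reach the critical exponent, we choose the weights in terms of the increments themselves.

**Lemma 2.** *Let $p>2$ and $\theta=\pi/2-\pi/p$. Let $w_0,\dots,w_n$ belong to a complex Hilbert space, with $w_n=0$, and let $h_0,\dots,h_n\in[0,D]$. Suppose that*

$$\operatorname{Re}\big[e^{i\theta}(w_k-w_j,w_k)\big]\le h_k-h_j\qquad\text{whenever } k\le j. \tag{8}$$

*Then*

$$\Big(\sum_{k=0}^{n-1}\|w_k-w_{k+1}\|^p\Big)^{2/p}\le3pD.$$

**Proof.** Set $\alpha=2/p\in(0,1)$ and $\Lambda=\sum_{k<n}\|w_k-w_{k+1}\|^p$. We may assume that $\Lambda>0$.

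Condition (8) is preserved when a pair $(w_k,h_k)$ is deleted or repeated. First delete pairs, keeping the last one, so as to remove consecutive repetitions of the same vector. Then list every pair except the first one twice. After relabeling, $\Lambda$ is unchanged, $n$ is even, and $w_k\ne w_{k+1}$ exactly when $k$ is even. For even $k<n$, define

$$\ell_k=\ell_{k+1}=\|w_k-w_{k+1}\|^p>0.$$

Thus $\sum_{k<n}\ell_k=2\Lambda$.

For $\operatorname{Re}z\ge0$, define $m_k=m_k(z)$ and $e_k=e_k(z)$ by

$$m_n=0,\qquad m_k=\frac{z\ell_kw_k+m_{k+1}}{1+z\ell_k},\qquad e_k=w_k-m_k.$$

Then $e_n=0$ and, for $k<n$,

$$m_k-m_{k+1}=z\ell_ke_k,\qquad w_k-w_{k+1}=(1+z\ell_k)e_k-e_{k+1}. \tag{9}$$

Consider the scalar function

$$\Phi(z)=\sum_{k<n}\ell_k(e_k(z),w_k).$$

It is rational, its poles lie on the negative real axis, and the second identity in (9) gives $\Phi(z)=O(1/|z|)$ at infinity. Apply Cauchy's theorem to $z^{\alpha-1}\Phi(z)$ in the first quadrant. Since $0<\alpha<1$, the integrals over the small and large arcs tend to zero. Hence

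$$\int_0^\infty s^{\alpha-1}\Phi(s)\,ds=e^{i\pi\alpha/2}\int_0^\infty s^{\alpha-1}\Phi(is)\,ds.$$

Because $\theta+\pi\alpha/2=\pi/2$, it follows that

$$J:=\int_0^\infty s^{\alpha-1}\operatorname{Re}[e^{i\theta}\Phi(s)]\,ds=\int_0^\infty s^{\alpha-1}\operatorname{Re}[i\Phi(is)]\,ds. \tag{10}$$

*The real axis.* Let $z=s>0$. Then $m_k$ is a convex combination of $w_k,\dots,w_n$. The same convex combination of $h_k,\dots,h_n$ is the number $\eta_k\in[0,D]$ given by

$$\eta_n=h_n,\qquad \eta_k=\frac{s\ell_kh_k+\eta_{k+1}}{1+s\ell_k}.$$

Averaging (8) over $j$ with these coefficients yields $\operatorname{Re}[e^{i\theta}(e_k,w_k)]\le h_k-\eta_k$. Since $s\ell_k(h_k-\eta_k)=\eta_k-\eta_{k+1}$, we obtain

$$\operatorname{Re}[e^{i\theta}\Phi(s)]\le\sum_{k<n}\ell_k(h_k-\eta_k)=\frac{\eta_0-\eta_n}{s}.$$

The sum is at most $2\Lambda D$, and the quotient is at most $D/s$. Therefore,

$$J\le D\int_0^\infty s^{\alpha-1}\min\{2\Lambda,1/s\}\,ds=\frac{D(2\Lambda)^{1-\alpha}}{\alpha(1-\alpha)}. \tag{11}$$

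*The imaginary axis.* Let $z=is$ with $s>0$. Using $w_k=e_k+m_k$ and (9), we find that

$$i\Phi(is)=i\sum_{k<n}\ell_k\|e_k\|^2+\frac1s\sum_{k<n}(m_k-m_{k+1},m_k).$$

Taking real parts and using $m_n=0$ gives

$$\operatorname{Re}[i\Phi(is)]=\frac1{2s}\Big(\|m_0\|^2+\sum_{k<n}\|m_k-m_{k+1}\|^2\Big)\ge\frac s2\sum_{k<n}\ell_k^2\|e_k\|^2. \tag{12}$$

For even $k<n$, identity (9) and the Cauchy–Schwarz inequality imply that

$$\ell_k^\alpha=\|w_k-w_{k+1}\|^2\le(2+s^2\ell_k^2)\big(\|e_k\|^2+\|e_{k+1}\|^2\big).$$

We group the terms of (12) in pairs, recalling that $\ell_{k+1}=\ell_k$ for even $k$, and substitute in (10). This gives

$$J\ge\frac12\sum_{k<n,\ k\text{ even}}\ell_k^{\alpha}\int_0^\infty\frac{s^\alpha\ell_k^2}{2+s^2\ell_k^2}\,ds=2^{(\alpha-3)/2}\Lambda\int_0^\infty\frac{t^\alpha}{1+t^2}\,dt.$$

The last integral equals $\pi/(2\cos(\pi\alpha/2))$, which is at least $1/(1-\alpha)$. Comparing with (11), we conclude that

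$$\Lambda^\alpha\le2^{(5-3\alpha)/2}D/\alpha\le2^{3/2}pD\le3pD.\qquad\square$$

We next reduce the nonlinear problem to Lemma 2 by combining each point and its operator value into a single complex vector.

**Proposition 1.** *Let $C\subset\mathcal H$ and $q\in[0,1)$, and let $G:C\to\mathcal H$ be such that $I-G$ is $q$-Lipschitz continuous. Suppose that $v_0,\dots,v_n\in C$ satisfy $Gv_n=0$ and*

$$\langle Gv_j,v_k-v_j\rangle\ge0\qquad\text{whenever } k<j. \tag{13}$$

*Then, for $p=\pi/\arccos q$,*

$$\Big(\sum_{k=0}^{n-1}\|v_{k+1}-v_k\|^p\Big)^{1/p}\le3p\|v_0-v_n\|.$$

**Proof.** Put $a_k=v_k-v_n$, $g_k=Gv_k$, and $R=\|a_0\|$. If $q=0$, then $p=2$ and $g_k=a_k$. In this case, (13) gives $\|a_k-a_{k+1}\|^2\le\|a_k\|^2-\|a_{k+1}\|^2$, and the claim follows by summation.

Let $q>0$, and set $\theta=\pi/2-\pi/p$ and $c=\cos\theta$. Then $q=\sin\theta$ and $c=\sin(\pi/p)\ge2/p$. In the complexification of $\mathcal H$, define

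$$b_k=\frac{c^2a_k-g_k}{cq},\qquad w_k=a_k+ib_k,\qquad h_k=\frac c2\|w_k\|^2+\frac1c\langle g_k,a_k\rangle.$$

Note that $w_n=0$.

Fix $k\le j$ and write $\Delta a=a_k-a_j$, and similarly for $b$, $g$, and $w$. The inequality $\|\Delta a-\Delta g\|\le q\|\Delta a\|$ is equivalent to

$$\|\Delta g\|^2+c^2\|\Delta a\|^2\le2\langle\Delta g,\Delta a\rangle. \tag{14}$$

Consequently,

$$c^2q^2\|\Delta b\|^2=c^4\|\Delta a\|^2-2c^2\langle\Delta g,\Delta a\rangle+\|\Delta g\|^2\le2q^2\langle\Delta g,\Delta a\rangle-c^2q^2\|\Delta a\|^2,$$

that is,

$$\frac c2\|\Delta w\|^2\le\frac1c\langle\Delta g,\Delta a\rangle. \tag{15}$$

We now verify (8). We have

$$\operatorname{Re}(\Delta w,w_k)=\tfrac12\big(\|w_k\|^2-\|w_j\|^2+\|\Delta w\|^2\big)$$

and

$$\begin{aligned}-q\operatorname{Im}(\Delta w,w_k)&=q\langle b_j,a_k\rangle-q\langle b_k,a_j\rangle=\frac1c\big(\langle g_k,a_j\rangle-\langle g_j,a_k\rangle\big)\\&=\frac1c\big(\langle g_k,a_k\rangle-\langle g_j,a_j\rangle-\langle g_k+g_j,\Delta a\rangle\big).\end{aligned}$$

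Since $e^{i\theta}=c+iq$, these identities give

$$\operatorname{Re}[e^{i\theta}(\Delta w,w_k)]=h_k-h_j+\Big(\frac c2\|\Delta w\|^2-\frac1c\langle\Delta g,\Delta a\rangle\Big)-\frac2c\langle g_j,\Delta a\rangle.$$

By (15) and (13), the right-hand side is at most $h_k-h_j$, as required.

It remains to bound $h_k$. Inequality (14) with $j=n$, followed by (13) for the pair of indices $0$ and $k$, yields

$$\tfrac12\|g_k\|^2\le\langle g_k,a_k\rangle\le\langle g_k,a_0\rangle\le R\|g_k\|.$$

Hence $0\le\langle g_k,a_k\rangle\le2R^2$. Using (15) with $j=n$, we obtain

$$0\le h_k\le\frac2c\langle g_k,a_k\rangle\le\frac{4R^2}{c}\le2pR^2.$$

Thus Lemma 2 applies with $D=2pR^2$. Since $\|v_k-v_{k+1}\|\le\|w_k-w_{k+1}\|$ and $\sqrt6<3$, the assertion follows. $\square$

**Theorem 1.** *Let $p$ be given by (4). The solution net of (2) satisfies*

$$V_p(\{u_\tau\}_{\tau>0})\le3p\operatorname{dist}(\bar u,\Omega).$$

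**Proof.** Fix $0=\sigma_0<\sigma_1<\dots<\sigma_m$ and $v_0\in\Omega$. Put $v_j=u_{\sigma_j}$ for $1\le j\le m$, and $v_{m+1}=\bar u$. Then $-\sigma_j\mathcal Fv_j\in(T+S)v_j$ for $0\le j\le m$. For $k<j\le m$, the monotonicity of $T+S$ and of $\mathcal F$ gives

$$(\sigma_j-\sigma_k)\langle\mathcal Fv_j,v_k-v_j\rangle\ge\sigma_k\langle\mathcal Fv_k-\mathcal Fv_j,v_k-v_j\rangle\ge0. \tag{16}$$

Hence (13) holds for $G=\gamma L^{-2}\mathcal F$; the case $j=m+1$ is immediate because $G\bar u=0$. By (5) and Proposition 1,

$$\Big(\sum_{j=1}^{m-1}\|u_{\sigma_{j+1}}-u_{\sigma_j}\|^p\Big)^{1/p}\le3p\|v_0-\bar u\|.$$

Take the supremum over the parameters and the infimum over $v_0\in\Omega$. $\square$

**Theorem 2.** *Let $p$ be given by (4), let (A3) hold, and let $\tau_n=(n+1)^{-\nu}$, where*

$$0<\nu<\frac{2p-2}{2p-1}.$$

*Then the sequence generated by Algorithm 1 satisfies $V_p(\{x_n\})<\infty$.*

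**Proof.** Conditions (A1) and (A2) hold for this schedule. Put $z_n=u_{\tau_n}$ and $d_n=x_n-z_n$. By Theorem 1, it suffices to prove that $V_p(\{d_n\})<\infty$. The constants below may depend on the problem and on the parameters of the algorithm.

By (3), we have $\|z_{n+1}-z_n\|=O(1/n)$. Together with (7), this gives constants $c_0,C_0>0$ such that

$$\|d_{n+1}\|\le(1-c_0n^{-\nu})\|d_n\|+C_0/n$$

for large $n$. Note that $(n+1)^{\nu-1}\ge n^{\nu-1}-n^{\nu-2}$. Thus, for $K\ge2C_0/c_0$ and for all large $n$ with $n^{\nu-1}\le c_0/2$, the bound $\|d_n\|\le Kn^{\nu-1}$ passes from $n$ to $n+1$. It follows that $\|d_n\|=O(n^{\nu-1})$.

Next, combine (7) with the inequality

$$\|d_{n+1}\|^2\le\|x_{n+1}-z_n\|^2+2\|d_{n+1}\|\,\|z_{n+1}-z_n\|$$

to obtain

$$(1-\mu)\|y_n-x_n\|^2\le\|d_n\|^2-\|d_{n+1}\|^2+O(n^{\nu-2}).$$

Therefore, $\sum_{n\ge m}\|y_n-x_n\|^2=O(m^{\nu-1})$. Since $T$ is Lipschitz continuous and $\{\lambda_n\}$ is bounded, we also have $\|x_{n+1}-x_n\|=O(\|y_n-x_n\|)$. The Cauchy–Schwarz inequality now yields

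$$\sum_{m\le n<2m}\|d_{n+1}-d_n\|=O(m^{\nu/2}).$$

Let $d^{(j)}$ agree with $\{d_n\}$ for $2^j\le n<2^{j+1}$ and vanish elsewhere. Then

$$V_p(d^{(j)})^p\le\Big(2\sup_n\|d_n^{(j)}\|\Big)^{p-1}V_1(d^{(j)})=O\big(2^{\,j[\nu/2-(1-\nu)(p-1)]}\big).$$

The expression in square brackets is negative by the hypothesis on $\nu$. Hence $V_p(\{d_n\})\le\sum_jV_p(d^{(j)})<\infty$. $\square$

**Remark 2.** Since $p\ge2$, Theorem 2 always covers $0<\nu<2/3$. This includes the exponent $\nu=1/2$ used in the experiments of [3].

## 4. Applications

Proposition 1 requires only the inequalities (13). We describe two other settings in which they hold.

### 4.1. Viscosity Approximations

Let $C\subset\mathcal H$ be nonempty, closed, and convex. Let $U:C\to C$ be nonexpansive with $\operatorname{Fix}U\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $q\in[0,1)$ and fixed point $\bar u$. Moudafi's implicit viscosity approximations [17] are defined by

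$$z_t=tf(z_t)+(1-t)Uz_t,\qquad t\in(0,1).$$

**Corollary 1.** *Let $p=\pi/\arccos q$, $R=\operatorname{dist}(\bar u,\operatorname{Fix}U)$, and $\varepsilon>0$. Then $V_p(\{z_t\})\le3pR$ and*

$$N_\varepsilon(\{z_t\})\le K:=\lfloor(3pR/\varepsilon)^p\rfloor.$$

*Moreover, let $\{t_n\}_{n\ge0}\subset(0,1)$ be monotone, let $\varphi$ map the nonnegative integers into themselves, and set $n_0=0$ and $n_{k+1}=n_k+\varphi(n_k)$. Then there is $n\le n_K$ such that $\|z_{t_j}-z_{t_l}\|<\varepsilon$ for all $j,l\in[n,n+\varphi(n)]$.*

**Proof.** With $G=I-f$, we have $(I-U)z_t=-\frac t{1-t}Gz_t$. Both $I-U$ and $G$ are monotone on $C$. Hence the proof of Theorem 1 applies with $I-U$ and $G$ in place of $T+S$ and $\mathcal F$ in (16). The fluctuation bound follows from (6). If the last assertion failed, each of the $K+1$ intervals $[n_k,n_{k+1}]$, $0\le k\le K$, would contain an $\varepsilon$-fluctuation, which is impossible. $\square$

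Thus, for monotone parameters in Hilbert space, a rate of metastability is obtained by iterating $n\mapsto n+\varphi(n)$ a number of times that is polynomial in $1/\varepsilon$.

### 4.2. Quasi-Orthogonality of Galerkin Approximations

Let $X_0\subset X_1\subset\cdots$ be closed subspaces of $\mathcal H$. The Galerkin approximation $z_k\in X_k$ of the solution $\bar u$ of $\mathcal Fu=0$ is defined by $\langle\mathcal Fz_k,v\rangle=0$ for all $v\in X_k$.

**Corollary 2.** *Let $p$ be given by (4). For all $l\ge0$ and $m\ge1$,*

$$\Big(\sum_{k\ge l}\|z_{k+1}-z_k\|^p\Big)^{1/p}\le3p\|\bar u-z_l\|$$

*and*

$$\sum_{k=l}^{l+m-1}\|z_{k+1}-z_k\|^2\le9p^2m^{1-2/p}\|\bar u-z_l\|^2. \tag{17}$$

**Proof.** The points $z_l,\dots,z_{l+m},\bar u$ satisfy (13) with equality for $G=\gamma L^{-2}\mathcal F$. Applying Proposition 1 and letting $m\to\infty$ proves the first estimate. Hölder's inequality then gives (17). $\square$

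Estimate (17) is the relaxed quasi-orthogonality that Feischl [14] introduced for the analysis of adaptive finite element methods. His theorem covers indefinite linear problems, which ours does not. Corollary 2 covers strongly monotone problems that are nonlinear, nonsmooth, and without a potential, and its exponent is optimal by Remark 3 below.

## 5. Extremal Example

Fix $0<\gamma\le L$, let $p$ be given by (4), and put $\theta=\pi/2-\pi/p$, so that $\cos\theta=\gamma/L$. The curve in the following example is a complex form of Kolmogorov's spiral [18].

**Example 1.** Regard $\mathcal H=L^2((0,\infty);\mathbb C)$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}(u,v)$, and let

$$\mathcal Fu=Le^{i\theta}u.$$

Then $\langle\mathcal Fu,u\rangle=\gamma\|u\|^2$, $\|\mathcal Fu\|=L\|u\|$, and $\bar u=0$. We claim that there is a curve $\xi:[0,1]\to\mathcal H$ with $\xi(0)=0$ such that, for $0\le s\le t\le1$,

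$$\|\xi(t)-\xi(s)\|=(t-s)^{1/p},\qquad\langle\mathcal F\xi(s),\xi(t)-\xi(s)\rangle=0. \tag{18}$$

If $p=2$, take $\xi(t)$ to be the characteristic function of $(0,t)$. If $p>2$, put $\alpha=2/p$ and

$$\xi(t)(\omega)=\kappa(e^{i\omega t}-1)\omega^{-(1+\alpha)/2},$$

where $\kappa>0$ is chosen so that $\|\xi(1)\|=1$. The first identity in (18) follows by rescaling $\omega$. For the second one, we use the classical formula

$$\int_0^\infty(1-e^{i\omega t})\omega^{-1-\alpha}\,d\omega=\frac{\Gamma(1-\alpha)}{\alpha}e^{-i\pi\alpha/2}t^\alpha,\qquad t\ge0,$$

together with

$$(e^{i\omega t}-e^{i\omega s})(e^{-i\omega s}-1)=(1-e^{i\omega t})-(1-e^{i\omega s})-(1-e^{i\omega(t-s)}).$$

They show that $(\xi(t)-\xi(s),\xi(s))$ is a real multiple of $e^{-i\pi/p}$. Hence $(\xi(t)-\xi(s),\mathcal F\xi(s))$ is a real multiple of $e^{-i(\theta+\pi/p)}=-i$, and its real part vanishes.

We now construct a least squares problem whose net and iterates pass close to prescribed points of this curve.

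**Theorem 3.** *Let $\mathcal H$, $\mathcal F$, and $\xi$ be as in Example 1, and let $\varepsilon_k>0$ satisfy $\sum_{k\ge1}\varepsilon_k^p<1$. Fix any initialization of Algorithm 1 and any parameters satisfying Assumption 1. Then there is a compact, self-adjoint, positive semidefinite operator $B$ on the real space $\mathcal H$, with $\|B\|\le1$, such that the following holds for*

$$S=0,\qquad Tu=B(u-\xi(1)).$$

*We have $\operatorname{dist}(\bar u,\Omega)\le1$, and there are indices $n_0<n_1<\cdots$ with $\tau_{n_0}>\tau_{n_1}>\cdots$ such that*

$$\|u_{\tau_{n_k}}-u_{\tau_{n_{k-1}}}\|>\varepsilon_k\quad\text{and}\quad\|x_{n_k}-x_{n_{k-1}}\|>\varepsilon_k\qquad\forall k\ge1.$$

**Proof.** Choose $A>1$ with $A^p\sum_k\varepsilon_k^p=1$. For $k\ge0$, set

$$\xi_k=\xi\Big(A^p\sum_{j=1}^k\varepsilon_j^p\Big),\qquad g_k=\mathcal F\xi_k.$$

By (18), $\|\xi_k-\xi_{k-1}\|=A\varepsilon_k$. Choose numbers $\delta_k>0$ such that $\delta_{k-1}+\delta_k<(A-1)\varepsilon_k$ for all $k\ge1$.

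Let $\mathcal B$ be the set of self-adjoint, positive semidefinite operators of norm at most

$$\beta:=\min\Big\{1,\ \frac{\mu}{\lambda_1+\sum_n\rho_n}\Big\}.$$

For $B\in\mathcal B$, the quotient in Step 3 is at least $\lambda_1+\sum_n\rho_n$. Thus $\lambda_{n+1}=\lambda_n+\rho_n$ for every $n$, and the step sizes do not depend on $B$. Consequently, each fixed iterate $x_n$ depends continuously on $B\in\mathcal B$ in the operator norm. So does each point $u_\tau=(B+\tau\mathcal F)^{-1}B\xi(1)$.

We inductively construct operators in $\mathcal B$ of the form

$$B_0=0,\qquad B_k=\sum_{j=1}^k\beta_j\langle g_j,\cdot\rangle g_j,\qquad\beta_j>0.$$

Suppose that $B_k$ has been chosen. The corresponding solution set is

$$\Omega_k=\{u\in\mathcal H:\langle g_j,u-\xi(1)\rangle=0\ \text{ for }1\le j\le k\}.$$

For $j\le k$, identity (18) gives

$$\langle g_j,\xi_k-\xi(1)\rangle=\langle g_j,\xi_k-\xi_j\rangle-\langle g_j,\xi(1)-\xi_j\rangle=0.$$

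Hence $\xi_k\in\Omega_k$ and $\langle\mathcal F\xi_k,u-\xi_k\rangle=0$ for all $u\in\Omega_k$. This also holds for $k=0$, because $g_0=0$. By Lemma 1, both the net and the iterates associated with $B_k$ converge to $\xi_k$.

We can therefore choose $n_k$, with $n_k>n_{k-1}$ and $\tau_{n_k}<\tau_{n_{k-1}}$ if $k\ge1$, such that

$$\|u_{\tau_{n_k}}-\xi_k\|<\delta_k,\qquad\|x_{n_k}-\xi_k\|<\delta_k \tag{19}$$

for $B=B_k$. By continuity, there is $R_k>0$ such that (19) holds for every $B\in\mathcal B$ with $\|B-B_k\|\le R_k$. To complete the inductive step, choose $\beta_{k+1}>0$ with

$$\beta_{k+1}\|g_{k+1}\|^2\le2^{-k-1}\min\{\beta,R_0,\dots,R_k\}.$$

The operators $B_k$ converge in norm to a compact operator $B\in\mathcal B$, and $\|B-B_k\|\le R_k$ for every $k$. For this operator, (19) holds for all $k$. The triangle inequality and the choice of $\delta_k$ give the asserted lower bounds. Finally, $\xi(1)\in\Omega$ and $\|\xi(1)-\bar u\|=1$. $\square$

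**Corollary 3.** *Fix $0<\gamma\le L$ and let $p$ be given by (4).*

*(a) For $0<\varepsilon<1$, the supremum over all Hilbert spaces and all problems (2) with these constants and with $\operatorname{dist}(\bar u,\Omega)\le1$ satisfies*

$$\lceil\varepsilon^{-p}\rceil-1\le\sup N_\varepsilon(\{u_\tau\})\le(3p)^p\varepsilon^{-p}.$$

*(b) In the setting of Example 1, for every initialization and all parameters satisfying Assumption 1, there is a linear least squares problem for which $V_r(\{u_\tau\})=V_r(\{x_n\})=\infty$ for all $1\le r<p$.*

**Proof.** The upper bound in (a) follows from Theorem 1 and (6). For the lower bound, apply Theorem 3 with the first $\lceil\varepsilon^{-p}\rceil-1$ numbers $\varepsilon_k$ equal to $\varepsilon$ and the remaining ones sufficiently small. For (b), take $\varepsilon_k^p=a/(k\log^2(k+1))$ with a small $a>0$. Then $\sum_k\varepsilon_k^r=\infty$ for every $r<p$. The operator $T$ in Theorem 3 is the gradient of $\frac12\|B^{1/2}(u-\xi(1))\|^2$. $\square$

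**Remark 3.** The exponents in Section 4 are also optimal. For the variation and fluctuation bounds of Corollary 1, take $C=\mathcal H$, $U=I-T$, and $f=I-\gamma L^{-2}\mathcal F$ in Theorem 3, so that $z_t=u_{t/(1-t)}$. For Corollary 2, fix $m$ and use the operator $v\mapsto\mathcal F(v+\xi(1))$ with the subspaces

$$X_k=\operatorname{span}_{\mathbb R}\{\xi(1-j/m)-\xi(1):0\le j\le k\},\qquad0\le k\le m.$$

By (18), the Galerkin approximations are $z_k=\xi(1-k/m)-\xi(1)$. The initial error equals $1$, and the sum of the $m$ squared increments equals $m^{1-2/p}$.

**Remark 4.** The constant $3p$ in Theorem 1 is optimal up to an absolute factor. On $\mathcal H=\mathbb C$, take $S=0$, $Tu=\operatorname{Re}u-1$, and $\mathcal Fu=Le^{i\theta}u$. Then $\operatorname{dist}(\bar u,\Omega)=1$ and $u_\tau=e^{-i\theta}/(\cos\theta+\tau L)$. Hence $V_p(\{u_\tau\})=1/\sin(\pi/p)\ge p/\pi$.

## 6. Conclusions

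For given $\gamma$ and $L$, the smallest exponent for which every solution net of (2), in every real Hilbert space, has finite variation is $\pi/\arcsin(\gamma/L)$. The bound holds at this exponent itself and requires neither linearity of the regularizer nor a potential. For the power schedules of Theorem 2, the same exponent is optimal for the regularized Tseng method, and no parameters satisfying Assumption 1 can lower it. We leave open whether the iterates have finite $p$-variation for every decreasing schedule satisfying that assumption.
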